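# Sharp Multiplicative Transfer of the Energy Score through Bi-Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training a probabilistic surrogate with the Energy Score (ES) in latent space is justified when the latent score controls the score of the decoded forecast. The existing transfer theorem for bi-Lipschitz decoders contains an additive dispersion term, which can diverge while the latent score tends to zero. We remove this term. For every exponent $\beta\in(0,2)$ and every $(\ell,L)$-bi-Lipschitz decoder, the ratio of physical to latent ES under exact reconstruction lies between $\ell^\beta/\Phi$ and $\Phi L^\beta$. The best factor satisfies
$$\Phi-1\asymp\frac{1-(\ell/L)^\beta}{(2-\beta)^2}.$$
The implied constants are universal: they do not depend on the exponent, the distortion, the dimensions or the forecast. For $\beta=1$, the factor $2+\sqrt2$ works at every distortion and is the smallest that does. Reconstruction error enters through a triangle inequality. If the decoder is controlled only on a set containing the forecast and the target, the optimal dependence on small distortion changes from linear to the power $1-\beta/2$.

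## 1 Introduction

Neural surrogates for partial differential equations (PDEs) can be made probabilistic by minimizing a proper scoring rule such as the ES [Gneiting and Raftery, 2007, Bülte et al., 2025]. In an *encode–process–decode* model, scoring in latent space saves the cost of decoding every sample. It also changes the objective. A transformation of the outcome can reverse the ranking of two forecasts [Du, 2020], and latent and physical training can behave differently in practice [Greenbury et al., 2026].

The closest work is that of Regueiro-Espino et al. [2025], who bound the physical ES above and below in terms of the latent ES for bi-Lipschitz decoders. Their theorem leaves two gaps. First, it contains the dispersion $\mathbb E|Z-Z'|^\beta$ of the forecast, which the latent score does not control. It therefore does not show that a vanishing latent score forces a vanishing physical score. Second, for $\beta>1$ it loses a factor $2^{\beta-1}$ even for an exact isometry.

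Other work establishes the propriety of transformed kernel scores [Allen et al., 2022, Pic et al., 2024], or compares the energy distance with moments and Wasserstein distances [Modeste and Dombry, 2024, Colasanto et al., 2026, Rosenzweig et al., 2026]. For a monotone map of the real line and $\beta=1$, a multiplicative comparison follows by changing variables in the integral formula for the Continuous Ranked Probability Score. We know of no earlier multiplicative comparison for general decoders.

Our starting point is that the ES is comparable, in every dimension, with the expected $\beta$-th power of the error of the *better of two* independent samples. This gives transfer up to a constant. To obtain the optimal rate near an isometry, we then follow the truncated means of the forecast across dyadic scales.

**Contributions.**

- We prove two-sided multiplicative transfer bounds with no dispersion term, under the hypotheses of the earlier theorem (Theorem 1).
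- We show that both bounds have the optimal joint dependence on distortion and exponent (Theorem 2), and derive a guarantee for latent training (Corollary 3).
- We determine the optimal rate when the decoder is bi-Lipschitz only on a subset (Theorem 4).

## 2 Background

**Problem** Let the latent space $\mathcal Z$ and the physical space $\mathcal X$ be separable real Hilbert spaces, for instance Euclidean spaces, with norms $|\cdot|$. Let $e:\mathcal X\to\mathcal Z$ be a measurable encoder and $g:\mathcal Z\to\mathcal X$ a decoder. The reconstruction error is $r(x)=|g(e(x))-x|$. A processor outputs a law $P$ on $\mathcal Z$, and $g(P)$ denotes its image under $g$. We ask how well the score of $P$ at $e(x)$ determines the score of $g(P)$ at $x$.

**Scoring-rule minimization** Fix $\beta\in(0,2)$. For independent $Z,Z'\sim P$,
$$ES^\beta(P,z)=\mathbb E|Z-z|^\beta-\tfrac12\mathbb E|Z-Z'|^\beta. \tag{1}$$
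A subscript $Z$ or $X$ indicates the space. All forecasts satisfy $\mathbb E|Z|^\beta<\infty$, which is equivalent to $\mathbb E|Z-Z'|^\beta<\infty$.

**Additive transfer** For an $(\ell,L)$-bi-Lipschitz decoder (Definition A.1) and $A=\max\{1,2^{\beta-1}\}$, Theorem 1 of Regueiro-Espino et al. [2025] gives
$$ES_X^\beta(g(P),x)\le AL^\beta ES_Z^\beta(P,e(x))+\tfrac{AL^\beta-\ell^\beta}{2}\,\mathbb E|Z-Z'|^\beta+A\,r(x)^\beta, \tag{2}$$
together with a lower bound of the same form.

To see the effect of the middle term, take $P=(1-p)\delta_{e(x)}+p\delta_{z'}$ with $|z'-e(x)|^\beta=p^{-3/2}$. The latent score is $\sqrt p$ and the dispersion is $2(1-p)/\sqrt p$. Whenever $\ell<L$, the right side of (2) diverges as $p\to0$.

## 3 Methodology

We replace the dispersion term by a factor that depends only on $\beta$ and $L/\ell$. We then show that this factor has the best possible order.

**Multiplicative transfer bounds** Define
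$$a_\beta=1-2^{\beta/2-1},\qquad b_\beta=\begin{cases}1,&\beta\in(0,1],\\[2pt] \dfrac{\Gamma(\beta)\Gamma(1-\beta/2)}{\Gamma(\beta/2)},&\beta\in(1,2),\end{cases}\qquad \kappa_\beta=\frac{b_\beta}{a_\beta}.$$
In particular, $\kappa_1=2+\sqrt2$. We measure distortion by
$$\varepsilon=1-(\ell/L)^\beta,\qquad \theta=1-(\ell/L)^2 .$$

**Theorem 1 (Multiplicative transfer of the Energy Score).** *There is a universal constant $C$ with the following property. Let $\beta\in(0,2)$, let $g:\mathcal Z\to\mathcal X$ be $(\ell,L)$-bi-Lipschitz, and put*
$$\Phi=\min\Big\{\kappa_\beta,\ 1+\frac{C\varepsilon}{(2-\beta)^2}\Big\}.$$
*For every forecast $P$ and every $z\in\mathcal Z$,*
$$\Phi^{-1}\ell^\beta\,ES_Z^\beta(P,z)\ \le\ ES_X^\beta(g(P),g(z))\ \le\ \Phi L^\beta\,ES_Z^\beta(P,z). \tag{3}$$
*For $x\in\mathcal X$, write $ES_Z=ES_Z^\beta(P,e(x))$ and $ES_X=ES_X^\beta(g(P),x)$. Then*
$$\sqrt{\Phi^{-1}\ell^\beta ES_Z}-r(x)^{\beta/2}\ \le\ \sqrt{ES_X}\ \le\ \sqrt{\Phi L^\beta ES_Z}+r(x)^{\beta/2}. \tag{4}$$
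*If $\beta\le1$, then also*
$$\Phi^{-1}\ell^\beta ES_Z-r(x)^\beta\ \le\ ES_X\ \le\ \Phi L^\beta ES_Z+r(x)^\beta. \tag{5}$$

All proofs are in Appendix A. For the usual exponent $\beta=1$, the theorem gives the explicit bounds
$$\frac{\ell}{2+\sqrt2}\,ES_Z-r(x)\ \le\ ES_X\ \le\ (2+\sqrt2)\,L\,ES_Z+r(x).$$
The proof shows that the upper bound with factor $\kappa_\beta$ needs only an $L$-Lipschitz decoder, which need not be injective.

**Idealized scaled isometry** If $\ell=L$ and $r(x)=0$, then $\Phi=1$ and (4) is an equality for every $\beta\in(0,2)$. The next result shows that Theorem 1 correctly describes the departure from this case.

For $K>1$, let $\Phi^+(\beta,K)$ and $\Phi^-(\beta,K)$ be the smallest factors for which the upper and the lower bound in (3), respectively, hold for all spaces, forecasts, targets and decoders with $L/\ell=K$.

**Theorem 2 (Optimality).** *For all $\beta\in(0,2)$ and $K>1$, with $\varepsilon=1-K^{-\beta}$,*
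$$\Phi^+(\beta,K)\ge1+\frac{\varepsilon}{3(2-\beta)^2},\qquad \Phi^-(\beta,K)\ge1+\frac{2^{-15}\,\varepsilon}{(2-\beta)^2}.$$
*Both bounds are witnessed in spaces of dimension at most two. Hence $\Phi^\pm-1\asymp\varepsilon/(2-\beta)^2$ with universal constants. Moreover, if $\beta\le1$, then*
$$\Phi^+(\beta,K)\ge1+\varepsilon(\kappa_\beta-1),\qquad\text{so that}\qquad \sup_{K>1}\Phi^+(\beta,K)=\kappa_\beta .$$

Regueiro-Espino et al. [2025] prove that the dispersion coefficient in (2) cannot be lowered for $\beta\le1$. That statement keeps the coefficient of the latent score fixed at $L^\beta$. Theorems 1 and 2 determine how much this coefficient must grow for the dispersion term to disappear. We have not optimized $C$, so (2) can still be numerically smaller when the dispersion is comparable with the score.

**Consequence for two-step training** Let $(\mathsf C,U)$ be a random context and target state. For a processor $\mathcal F$, viewed as a Markov kernel from contexts to $\mathcal Z$, set
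$$\mathcal R_Z(\mathcal F)=\mathbb E\,ES_Z^\beta(\mathcal F(\mathsf C),e(U)),\qquad \mathcal R_X(\mathcal F)=\mathbb E\,ES_X^\beta(g(\mathcal F(\mathsf C)),U),\qquad \bar r=\mathbb E\,r(U)^\beta .$$

**Corollary 3 (Latent training).** *In the setting of Theorem 1, suppose that $\mathcal R_Z(\widehat{\mathcal F})\le\mathcal R_Z(\mathcal F)+\zeta$ with $\zeta\ge0$. Put $\Lambda=\Phi\,(L/\ell)^{\beta/2}$. Then*
$$\sqrt{\mathcal R_X(\widehat{\mathcal F})}\le\Lambda\sqrt{\mathcal R_X(\mathcal F)}+(1+\Lambda)\sqrt{\bar r}+\sqrt{\Phi L^\beta\zeta}.$$

Thus, with exact reconstruction and $L/\ell$ near one, a latent risk minimizer over any class of processors has physical risk within a factor $1+O_\beta(L/\ell-1)$ of the best in that class.

**Geometry diagnostics** Empirical distance ratios describe a decoder only on the points where they are measured. Such information yields a weaker rate than control on the whole latent space.

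**Theorem 4 (Decoders controlled on a subset).** *Suppose that $g$ is $(\ell,L)$-bi-Lipschitz only on a closed set $\mathcal M$ with $z\in\mathcal M$ and $P(\mathcal M)=1$. Then (3) holds with $\Phi=\kappa_\beta$. If $0<\theta\le1/2$, it also holds with*
$$\Phi=1+\frac{100\,\beta}{(2-\beta)^2}\,\theta^{1-\beta/2}.$$
*Neither inequality in (3) holds in general with a factor smaller than $1+\frac{\beta}{12}\theta^{1-\beta/2}$, even when $\mathcal M$ consists of three points on a line.*

For $\beta=1$, the worst-case relative loss is therefore of order $\theta$ under global control and of order $\sqrt\theta$ under control on a subset.

## 4 Conclusion

Up to reconstruction error, a bi-Lipschitz decoder preserves the ES within a dimension-free multiplicative factor. We determined the order of the optimal factor simultaneously in the distortion and the exponent, and its exact supremum over distortions for $\beta\le1$. Its exact value at a given distortion remains open. The results concern scores and expected scores. For deterministic dynamics these equal the excess over the ideal forecast. For stochastic targets, we make no claim that the excess transfers multiplicatively.

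## A Multiplicative transferability of the Energy Score

**Definition A.1.** Let $0<\ell\le L<\infty$. A map $g$ is $(\ell,L)$-bi-Lipschitz on $\mathcal M$ if $\ell|x-y|\le|g(x)-g(y)|\le L|x-y|$ for all $x,y\in\mathcal M$. When no set is named, $\mathcal M=\mathcal Z$.

**Notation.** We write $f\lesssim h$ if $f\le ch$ for a universal constant $c$. Put $\alpha=\beta/2$ and $\eta=2-\beta$. Since $\varepsilon=1-(1-\theta)^\alpha=\alpha\int_{1-\theta}^1u^{\alpha-1}du$,
$$\alpha\theta\le\varepsilon\le\theta,\qquad\text{and}\qquad\varepsilon\le\beta\theta\ \text{ if }\theta\le\tfrac12. \tag{6}$$

In proving the transfer bounds, we translate and rescale so that $z=0$, $g(0)=0$ and $L=1$. The case $\ell=1$ is immediate, so we assume $\theta>0$. Set
$$k(x,y)=\tfrac12\big(|x|^\beta+|y|^\beta-|x-y|^\beta\big),\qquad R_+=\max(|Z|,|Z'|),\qquad R_-=\min(|Z|,|Z'|),$$
and
$$S=ES^\beta(P,0)=\mathbb E\,k(Z,Z'),\qquad m=\mathbb ER_-^\beta,\qquad T=\mathbb E\big[R_+^{-\eta}\langle Z,Z'\rangle\big].$$
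Integrands are taken to be zero when $R_+=0$. The same quantities for $g(P)$ are $S_g,m_g,T_g$. With $F(s)=\mathbb P(|Z|>s)$,
$$m=\int_0^\infty F(s)^2\,\beta s^{\beta-1}ds .$$

We also use $\widetilde T=\mathbb E[R_+^{-\eta}\langle g(Z),g(Z')\rangle]$ and the truncated means
$$N(\rho)=\mathbb E[Z1_{|Z|\le\rho}],\qquad \widetilde N(\rho)=\mathbb E[g(Z)1_{|Z|\le\rho}],\qquad N^g(\rho)=\mathbb E[g(Z)1_{|g(Z)|\le\rho}].$$
Since $R_+^{-\eta}=\eta\int_{R_+}^\infty\rho^{-\eta-1}d\rho$ and $\mathbb ER_+^\beta<\infty$, Fubini's theorem gives
$$T=\eta\int_0^\infty|N(\rho)|^2\rho^{-\eta-1}d\rho . \tag{7}$$
The same identity links $\widetilde T$ to $\widetilde N$ and $T_g$ to $N^g$. In particular, all three quantities are nonnegative.

### A.1 The better of two samples

The lower bound below uses the positivity argument behind bifractional Brownian motion [Houdré and Villa, 2003]. The upper bound uses the classical weighted test for homogeneous kernels [Hardy et al., 1934].

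**Lemma 5.** *We have $a_\beta m\le S\le b_\beta m$. Moreover, $a_\beta\ge\eta/4$, $b_\beta\le2/\eta$, and*
$$\eta m\le4S,\qquad T\le4S. \tag{8}$$

*Proof.* For $s>0$, expanding $e^{2s\langle Z,Z'\rangle}$ gives
$$\mathbb Ee^{-s|Z-Z'|^2}=\sum_{n\ge0}\frac{(2s)^n}{n!}\Big|\mathbb E\big[e^{-s|Z|^2}Z^{\otimes n}\big]\Big|^2\ge\mathbb Ee^{-s(|Z|^2+|Z'|^2)}.$$
Sum and expectation can be exchanged because the absolute series is at most $e^{-s(|Z|-|Z'|)^2}\le1$. The function $u^\alpha$ is a positive multiple of $\int_0^\infty(1-e^{-su})s^{-1-\alpha}ds$. Hence $\mathbb E|Z-Z'|^\beta\le\mathbb E(R_+^2+R_-^2)^\alpha$, and
$$S\ge\tfrac12\mathbb E\big[R_-^\beta+R_+^\beta-(R_+^2+R_-^2)^\alpha\big].$$
The bracket is nondecreasing in $R_+$. Replacing $R_+$ by $R_-$ gives $S\ge a_\beta m$.

The triangle inequality gives $S\le\frac12\mathbb E[R_-^\beta+R_+^\beta-(R_+-R_-)^\beta]$. For $\beta\le1$, this is at most $m$ by subadditivity. For $\beta>1$, it equals
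$$\frac{\beta(\beta-1)}2\int_0^\infty\!\!\int_0^\infty F(u)F(v)|u-v|^{\beta-2}\,du\,dv .$$
Now use $2F(u)F(v)\le F(u)^2(u/v)^\alpha+F(v)^2(v/u)^\alpha$ and
$$\int_0^\infty(u/v)^\alpha|u-v|^{\beta-2}dv=2\,\mathrm B(\beta-1,1-\alpha)\,u^{\beta-1},$$
where $\mathrm B$ is the beta function. This yields $S\le(\beta-1)\mathrm B(\beta-1,1-\alpha)\,m=b_\beta m$.

The function $a_\beta=1-2^{-\eta/2}$ is concave in $\eta\in[0,2]$, so $a_\beta\ge\eta/4$. For $\beta>1$ we have $\Gamma(\beta)\le1\le\Gamma(\alpha)$ and $\Gamma(1-\alpha)\le1/(1-\alpha)$, so $b_\beta\le2/\eta$. This last bound is trivial for $\beta\le1$.

It remains to bound $T$. If $\beta\le1$, then $T\le\mathbb E[R_+^{\beta-1}R_-]\le m\le4S$. If $\beta>1$, let $|y|\le|x|$ with $x\ne0$. Concavity of $u^\alpha$ gives
$$|x-y|^\beta\le|x|^\beta+\alpha|x|^{-\eta}\big(|y|^2-2\langle x,y\rangle\big).$$
Since $|x|^{-\eta}|y|^2\le|y|^\beta$, we obtain $k(x,y)\ge\alpha|x|^{-\eta}\langle x,y\rangle$. Thus $T\le S/\alpha\le2S$. □

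**Lemma 6.** *For $\tau\in(0,1]$,*
$$\mathbb E\big[R_+^\beta\min(R_-/R_+,\tau)\big]\le\frac{4}{\eta}\,\tau^{1-\alpha}m .$$

*Proof.* For $u\in(0,1]$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[R_+^\beta1_{R_-\ge uR_+}\big]\le\int_0^\infty\mathbb P(R_+>s,\ R_->us)\,\beta s^{\beta-1}ds\le2\int_0^\infty F(s)F(us)\,\beta s^{\beta-1}ds\le2u^{-\alpha}m .$$
Integrate over $u\in(0,\tau)$. □

### A.2 Perturbation of the kernel

For $|y|\le|x|$ with $x\ne0$, put $t=|y|/|x|$ and
$$G=\big(|g(x)|^\beta-|g(x)-g(y)|^\beta\big)-\big(|x|^\beta-|x-y|^\beta\big).$$
Then
$$\big|k(g(x),g(y))-k(x,y)-\tfrac12G\big|\le\tfrac12\varepsilon|y|^\beta,\qquad |G|\le4\varepsilon|x|^\beta. \tag{9}$$
The second bound holds because $G$ is the difference of $|x-y|^\beta-|g(x)-g(y)|^\beta$ and $|x|^\beta-|g(x)|^\beta$, both of which lie in $[0,4\varepsilon|x|^\beta]$.

**Lemma 7.** *If $g$ is $(\ell,1)$-bi-Lipschitz on a closed set that contains $0$ and carries $P$, then*
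$$|S_g-S|\le17\,\varepsilon\,(\theta\ell)^{-\alpha}\,m/\eta .$$

*Proof.* Put $\tau=\theta\ell$. If $t\le\ell/2$, then $|g(y)|\le|y|\le|g(x)|/2$. The mean value theorem gives
$$\big||g(x)|^\beta-|g(x)-g(y)|^\beta\big|\le2\beta|g(x)|^{\beta-1}|y|\le2\beta|x|^\beta t/\ell .$$
The same bound holds with the identity in place of $g$. By (6), $|G|\le8\varepsilon|x|^\beta t/\tau$. If $t>\ell/2$, this last inequality follows from (9). Combining it with (9), we have in all cases
$$|k(g(x),g(y))-k(x,y)|\le\tfrac12\varepsilon|y|^\beta+4\varepsilon\tau^{-1}|x|^\beta\min(t,\tau).$$
By Lemma 6, the expectation of the right side is at most $\varepsilon m/2+16\varepsilon\tau^{-\alpha}m/\eta$. □

**Lemma 8.** *If $\theta\le1/2$, then $\big|S_g-S-\alpha(\widetilde T-T)\big|\lesssim\varepsilon m/\eta$.*

*Proof.* Let $A_s$ interpolate linearly from $A_0=|x|^2$ to $A_1=|g(x)|^2$. Let $B_s$ interpolate linearly from $B_0=|x-y|^2$ to $B_1=|g(x)-g(y)|^2$. Their slopes satisfy $|\dot A|\le\theta|x|^2$ and $|\dot B|\le4\theta|x|^2$. We claim that
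$$\big|G-\alpha|x|^{-\eta}(\dot A-\dot B)\big|\lesssim\varepsilon|x|^\beta t. \tag{10}$$

For $t>1/2$, this follows from (6) and (9). For $t\le1/2$, both $A_s$ and $B_s$ lie in $[|x|^2/8,4|x|^2]$. On this interval the derivative of $u^{\alpha-1}$ is at most $64|x|^{\beta-4}$ in absolute value. Also $|A_s-B_s|\le3t|x|^2$ at $s=0,1$, hence for all $s\in[0,1]$, and $|\dot A-\dot B|\le6t|x|^2$. Differentiating $A_s^\alpha-B_s^\alpha$ gives
$$G-\alpha A_0^{\alpha-1}(\dot A-\dot B)=\alpha\int_0^1\Big[(A_s^{\alpha-1}-A_0^{\alpha-1})(\dot A-\dot B)+(A_s^{\alpha-1}-B_s^{\alpha-1})\dot B\Big]ds .$$
Each term in the bracket has absolute value $\lesssim\theta t|x|^\beta$. Since $\alpha\theta\le\varepsilon$, this proves (10).

Set $D(x,y)=\langle g(x),g(y)\rangle-\langle x,y\rangle$. Polarization gives $|\dot A-\dot B-2D(x,y)|\le\theta|y|^2$. Together with (9) and (10), this yields
$$\big|k(g(x),g(y))-k(x,y)-\alpha|x|^{-\eta}D(x,y)\big|\lesssim\varepsilon\big(|y|^\beta+|x|^\beta t\big).$$
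Take expectations and apply Lemma 6 with $\tau=1$. □

### A.3 Truncated means across scales

The next lemma is the only step that uses the decoder at points other than the target and the support of $P$. The general idea of comparing a near-isometry at successive scales, and the logarithmic spiral used in Section A.5, come from rigidity theory [John, 1961].

**Lemma 9.** *If $g$ is $(\ell,1)$-bi-Lipschitz on all of $\mathcal Z$ and $\theta\le1/2$, then*
$$|\widetilde T-T|\lesssim\theta\eta^{-2}(T+\eta m), \tag{11}$$
$$T\lesssim(1+\theta\eta^{-2})(T_g+\eta m). \tag{12}$$

*Proof. Step 1: Dyadic scales.* Fix $u\in[1,2)$. For $j\in\mathbb Z$, put $\rho_j=u2^j$. Let $P_j$ be the restriction of $P$ to $\{\rho_{j-1}<|x|\le\rho_j\}$, and set $\pi_j=\rho_jP_j(\mathcal Z)$. Write $N_j,\widetilde N_j,N^g_j$ for the truncated means at $\rho_j$. Each has norm at most $\rho_j$.

For a sequence $f$, define $\|f\|^2=\sum_j|f_j|^2\rho_j^{-\eta}$. By (7),
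$$T=\eta\int_1^2\|N\|^2\,\frac{du}u, \tag{13}$$
and likewise for $\widetilde T$ and $T_g$. Considering the events that $Z$ and $Z'$ lie in the same shell gives
$$\|\pi\|^2=\sum_j\rho_j^\beta P_j(\mathcal Z)^2\le4m. \tag{14}$$

Put $q=2^{-\eta/2}$. Then $\rho_j^{-\eta/2}=q^{j-i}\rho_i^{-\eta/2}$ and $1-q=a_\beta\ge\eta/4$. For every nonnegative sequence $w$, Young's convolution inequality gives
$$\Big\|\Big(\sum_{i\le j}w_i\Big)_j\Big\|\le\frac4\eta\|w\|,\qquad\Big\|\Big(\sum_{i\le j}(1+j-i)w_i\Big)_j\Big\|\le\frac{16}{\eta^2}\|w\|. \tag{15}$$

*Step 2: Decoding a vector at a given scale.* Polarization shows that $|D(x,y)|\le2\theta\rho^2$ when $|x|,|y|\le\rho$. Hence, for finite signed measures $\mu,\nu$ on the closed ball of radius $\rho$,
$$\Big|\Big\langle\int g\,d\mu,\int g\,d\nu\Big\rangle-\Big\langle\int x\,d\mu,\int x\,d\nu\Big\rangle\Big|\le2\theta\rho^2\,|\mu|(\mathcal Z)\,|\nu|(\mathcal Z). \tag{16}$$

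For $v\ne0$, define
$$\lambda_j(v)=\frac{|v|}{\rho_j}\,\delta_{\rho_jv/|v|},\qquad h_j(v)=\int g\,d\lambda_j(v),$$
and let both be zero for $v=0$. Then $\int x\,d\lambda_j(v)=v$ and $\ell|v|\le|h_j(v)|\le|v|$. The parallelogram law gives
$$|2g(x)-g(2x)|^2=2|g(x)|^2+2|g(2x)-g(x)|^2-|g(2x)|^2\le4\theta|x|^2.$$
Taking $x=\rho_{j-1}v/|v|$, we obtain
$$|h_j(v)-h_{j-1}(v)|\le\sqrt\theta\,|v|. \tag{17}$$

*Step 3: Proof of (11).* Define
$$\nu_i=P_i+\lambda_{i-1}(N_{i-1})-\lambda_i(N_i),\qquad\xi_i=\int g\,d\nu_i,\qquad w_i=\pi_i+2|N_{i-1}|+|N_i| .$$
The measure $\nu_i$ is carried by the ball of radius $\rho_i$. It satisfies $\int x\,d\nu_i=0$ and $\rho_i|\nu_i|(\mathcal Z)\le w_i$. By (16),
$$|\xi_i|\le\sqrt{2\theta}\,w_i,\qquad|\langle h_i(v),\xi_i\rangle|\le2\theta|v|w_i .$$
For $j\ge i$, (17) then gives
$$|\langle h_j(v),\xi_i\rangle|\le2\theta(1+j-i)|v|w_i .$$

Since $\xi_i=(\widetilde N_i-h_i(N_i))-(\widetilde N_{i-1}-h_{i-1}(N_{i-1}))$, telescoping yields
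$$\widetilde N_j=h_j(N_j)+\sum_{i\le j}\xi_i .$$
The series converges absolutely because $w_i\le3\rho_i$. Expanding the square,
$$\big||\widetilde N_j|^2-|N_j|^2\big|\le\theta|N_j|^2+4\theta|N_j|\sum_{i\le j}(1+j-i)w_i+2\theta\Big(\sum_{i\le j}w_i\Big)^2 .$$
Multiply by $\rho_j^{-\eta}$ and sum over $j$. We have $\|N\|\le\|w\|\le\|\pi\|+3\|N\|$. The Cauchy–Schwarz inequality, (14) and (15) therefore give
$$\sum_j\big||\widetilde N_j|^2-|N_j|^2\big|\,\rho_j^{-\eta}\lesssim\theta\eta^{-2}\big(\|N\|^2+m\big).$$
Integrating in $u$ as in (13) proves (11).

*Step 4: Proof of (12).* Fix a unit vector $v$ and put $\phi_i=\langle\widetilde N_i,h_i(v)\rangle-\langle N_i,v\rangle$. Then $\phi_i\to0$ as $i\to-\infty$, and
$$\phi_i-\phi_{i-1}=\langle\widetilde N_{i-1},h_i(v)-h_{i-1}(v)\rangle+\Big[\Big\langle\int g\,dP_i,h_i(v)\Big\rangle-\Big\langle\int x\,dP_i,v\Big\rangle\Big].$$
By (17) and (16), this is at most $\sqrt\theta\,|\widetilde N_{i-1}|+2\theta\pi_i$ in absolute value. Summing over $i\le j$ and taking the supremum over $v$ gives
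$$|N_j|\le|\widetilde N_j|+\sum_{i\le j}\big(\sqrt\theta\,|\widetilde N_{i-1}|+2\theta\pi_i\big).$$
By (14) and (15), $\|N\|^2\lesssim(1+\theta\eta^{-2})(\|\widetilde N\|^2+m)$.

Finally, $\ell\ge1/2$ implies
$$\{|Z|\le\rho_j\}\subseteq\{|g(Z)|\le\rho_j\}\subseteq\{|Z|\le\rho_{j+1}\}.$$
Thus $|\widetilde N_j-N^g_j|\le\pi_{j+1}/2$, and so $\|\widetilde N\|\le\|N^g\|+\|\pi\|$. Integrating in $u$ proves (12). □

### A.4 Transfer bounds

*Proof of Theorem 1.* We have $\ell^\beta m\le m_g\le m$. Applying Lemma 5 to $P$ and to $g(P)$ gives
$$\kappa_\beta^{-1}\ell^\beta S\le S_g\le\kappa_\beta S. \tag{18}$$

It remains to obtain the factor $1+C\varepsilon\eta^{-2}$. If $\varepsilon>1/2$, then $\kappa_\beta\le8\eta^{-2}\le16\varepsilon\eta^{-2}$, and (18) suffices. Assume now that $\varepsilon\le1/2$. Then $m\le2m_g$, so (8) gives
$$\eta m\le8\min(S,S_g). \tag{19}$$
We show that each of $S$ and $S_g$ is at most $1+C\varepsilon\eta^{-2}$ times the other. This implies (3), because $\ell\le1$.

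Suppose first that $\theta>1/2$. Then $(\theta\ell)^{-\alpha}\le2(1-\varepsilon)^{-1/2}\le3$. Lemma 7 and (19) give $|S_g-S|\lesssim\varepsilon\eta^{-2}\min(S,S_g)$, as required.

Suppose next that $\theta\le1/2$. Lemma 8, (11), (6) and (8) give a universal $C_0$ such that
$$|S_g-S|\le C_0\,\varepsilon\eta^{-2}S .$$
This proves the required bound on $S_g$. If $C_0\varepsilon\eta^{-2}\le1/2$, it also gives $S\le(1+2C_0\varepsilon\eta^{-2})S_g$. Otherwise, we use Lemma 8 with $\widetilde T\ge0$, then (12) and (6), and finally $T_g\le4S_g$ and (19):
$$S\lesssim S_g+\alpha T+\frac{\varepsilon m}\eta\lesssim S_g+(1+\varepsilon\eta^{-2})(T_g+\eta m)\lesssim(1+\varepsilon\eta^{-2})S_g .$$
In this case $1<2C_0\varepsilon\eta^{-2}$, so $S\lesssim\varepsilon\eta^{-2}S_g$. This completes the proof of (3).

We now return to the original coordinates. By Schoenberg [1938], for $\beta\in(0,2)$ there is a map $\varphi$ from $\mathcal X$ into a Hilbert space such that $|\varphi(x)-\varphi(y)|^2=|x-y|^\beta$. Expanding squares in (1) gives the standard identity [cf. Sejdinovic et al., 2013]
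$$ES^\beta(Q,x)=\big|\mathbb E_{Y\sim Q}\,\varphi(Y)-\varphi(x)\big|^2 .$$
Hence
$$\Big|\sqrt{ES^\beta(Q,x)}-\sqrt{ES^\beta(Q,x')}\Big|\le|x-x'|^{\beta/2}.$$
For $\beta\le1$, subadditivity in (1) also gives $|ES^\beta(Q,x)-ES^\beta(Q,x')|\le|x-x'|^\beta$. Take $Q=g(P)$ and $x'=g(e(x))$, and apply (3) with $z=e(x)$. This proves (4) and (5). □

*Proof of Corollary 3.* By (4) and Minkowski's inequality,
$$\sqrt{\mathcal R_X(\widehat{\mathcal F})}\le\sqrt{\Phi L^\beta\mathcal R_Z(\widehat{\mathcal F})}+\sqrt{\bar r},\qquad\sqrt{\Phi^{-1}\ell^\beta\mathcal R_Z(\mathcal F)}\le\sqrt{\mathcal R_X(\mathcal F)}+\sqrt{\bar r}.$$
Combine these with $\sqrt{\mathcal R_Z(\widehat{\mathcal F})}\le\sqrt{\mathcal R_Z(\mathcal F)}+\sqrt\zeta$. □

### A.5 Optimality

*Proof of Theorem 2.* In all examples $z=0$, $g(0)=0$ and $\theta=1-K^{-2}$.

Let $Q_n$ be the law on $[1,\exp n]$ with density proportional to $s^{-\alpha-1}$. For a function $\psi$ on $(0,1]$, put $I(\psi)=\int_0^1\psi(t)t^{-\alpha-1}dt$. If $|Z|\sim Q_n$, a change to logarithmic coordinates gives
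$$\mathbb E\big[R_+^\beta\psi(R_-/R_+)\big]=c_n\int_0^n\Big(1-\frac sn\Big)e^{\alpha s}\psi(e^{-s})\,ds, \tag{20}$$
where $c_n>0$ does not depend on $\psi$. The integral tends to $I(\psi)$ whenever $I(|\psi|)<\infty$. We call $\psi$ the *profile* of the expectation. All profiles below are $O(t+t^\beta)$, so this condition holds. For $\beta\ge1$,
$$I(t)=\frac2\eta,\qquad I(t^2)\le1,\qquad I(t^\beta-t^2)=\frac{\eta}{\alpha(2-\alpha)}\le\frac{4\eta}3 . \tag{21}$$

*The factor $\Phi^+$.* Let $\ell=1/K$ and $L=1$, and define
$$g(x)=(\ell x,\sqrt\theta\,|x|).$$
This map from $\mathbb R^d$ to $\mathbb R^{d+1}$ is $(\ell,1)$-bi-Lipschitz and preserves norms. First take $d=1$.

If $\beta\le1$, let $P=\frac12(\delta_1+\delta_{-1})$. Then $S=1-2^{-\eta}\le3/4$ and $S_g-S=2^{-\eta}\varepsilon\ge\varepsilon/4$. Hence $S_g/S\ge1+\varepsilon/3\ge1+\varepsilon/(3\eta^2)$.

If $\beta>1$, let $Z$ be symmetric with $|Z|\sim Q_n$. The even binomial coefficients of $(1+t)^\beta$ are nonnegative, so $(1+t)^\beta+(1-t)^\beta\ge2+\beta(\beta-1)t^2$. The profile of $S$ therefore satisfies
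$$\psi_0=\tfrac12(1+t^\beta)-\tfrac14\big[(1+t)^\beta+(1-t)^\beta\big]\le\tfrac12(t^\beta-t^2)+\tfrac34\eta t^2 .$$
By concavity, the profile of $S_g-S$ satisfies
$$\psi_1=\tfrac14\big[(1+t)^\beta-((1+t)^2-4\theta t)^\alpha\big]\ge\alpha\theta t(1+t)^{-\eta}\ge\tfrac14\theta t .$$
By (21), $I(\psi_0)\le3\eta/2$ and $I(\psi_1)\ge\theta/(2\eta)$. Letting $n\to\infty$ in (20) gives $\Phi^+\ge1+\theta/(3\eta^2)\ge1+\varepsilon/(3\eta^2)$.

For the last assertion of the theorem, let $P$ be uniform on an orthonormal basis of $\mathbb R^d$. Then
$$S=1-(1-\tfrac1d)2^{\alpha-1},\qquad S_g=1-(1-\tfrac1d)2^{\alpha-1}(1-\varepsilon).$$
As $d\to\infty$, the ratio $S_g/S$ tends to $1+\varepsilon(a_\beta^{-1}-1)$. For $\beta\le1$ we have $a_\beta^{-1}=\kappa_\beta$. Letting $K\to\infty$ and using (18) identifies the supremum.

*The factor $\Phi^-$ for $\eta\ge1/4$.* We adapt the diagonal example of Regueiro-Espino et al. [2025]. Let $g(x_1,x_2)=(x_1,Kx_2)$, so that $\ell=1$ and $L=K$. Let $P$ be uniform on the two points $(1,\pm s/K)$, where $s=2^{-1-1/\eta}\ge2^{-5}$. Then $2^{-\eta}s^\beta=2s^2$, and
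$$S_g=(1+s^2)^\alpha-2s^2\le2,\qquad S-S_g\ge2s^2\varepsilon-\alpha\theta s^2\ge\varepsilon s^2 .$$
Hence $\Phi^-\ge1+2^{-11}\varepsilon\ge1+2^{-15}\varepsilon/\eta^2$.

*The factor $\Phi^-$ for $\eta<1/4$.* Put $\omega=\sqrt{\theta/2}$. Define $g:\mathbb R\to\mathbb C\cong\mathbb R^2$ by $g(x)=x\exp(i\omega\log|x|)$ and $g(0)=0$. For distinct nonzero $x,y$ and $v=\frac12\log|x/y|$,
$$\frac{|g(x)-g(y)|^2}{|x-y|^2}=\begin{cases}1+\sin^2(\omega v)/\sinh^2v,&xy>0,\\ 1-\sin^2(\omega v)/\cosh^2v,&xy<0.\end{cases}$$
Since $|\sinh v|\ge|v|$ and $\cosh v\ge\sqrt2|v|$, this ratio lies in $[1-\theta/4,\,1+\theta/2]$. Also $(1+\theta/2)(1-\theta)\le1-\theta/4$. Thus $g$ is $(\ell,K\ell)$-bi-Lipschitz with $\ell^2=1-\theta/4$.

Take $P=Q_n$. Write $\gamma=1-\alpha=\eta/2$, $\chi=\cos(\omega\log t)$ and $V=t^2-2t\chi$, so that $V\ge-1$ and $|V|\le3t$. We have
$$(1+V)^\alpha\ge1+\alpha V-\gamma V^2 .$$
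For $V\ge0$, this follows from Taylor's theorem. For $V\in[-1,0]$, the binomial terms of order $j\ge2$ have the form $-d_j|V|^j$, with $d_j\ge0$ and $\sum_{j\ge2}d_j=\gamma$.

The profile of $S_g$ therefore satisfies
$$\psi_2=\tfrac12\big[1+t^\beta-(1+V)^\alpha\big]\le\alpha t\chi+\tfrac12(t^\beta-t^2)+5\gamma t^2 .$$
By concavity and $1+V\le4$, the profile of $S-S_g$ satisfies
$$\psi_3=\tfrac12\big[(1+V)^\alpha-(1-t)^\beta\big]\ge\alpha4^{\alpha-1}t(1-\chi)\ge\tfrac14t(1-\chi).$$
Now $I(t\chi)=\gamma/(\gamma^2+\omega^2)$ and $\gamma^2+\omega^2\le1$. Using (21),
$$I(\psi_2)\le\frac{\gamma}{\gamma^2+\omega^2}+7\gamma\le\frac{8\gamma}{\gamma^2+\omega^2},\qquad I(\psi_3)\ge\frac{\omega^2}{4\gamma(\gamma^2+\omega^2)} .$$
By (20), $\liminf_{n}S/S_g\ge1+\omega^2/(32\gamma^2)=1+\theta/(16\eta^2)$. Since $\ell^\beta\ge1-\theta/4$ and $\eta<1/4$,
$$\Phi^-\ge\Big(1-\frac\theta4\Big)\Big(1+\frac\theta{16\eta^2}\Big)\ge1+\frac\theta{32\eta^2}\ge1+\frac\varepsilon{32\eta^2}.\qquad\square$$

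### A.6 Decoders controlled on a subset

*Proof of Theorem 4.* The proof of (18) uses only distances from the target to points of $\mathcal M$, so the factor $\kappa_\beta$ remains valid.

If $\theta\le1/2$, then $\ell^{-\alpha}\le\sqrt2$ in our normalization. Lemma 7, (6) and (8) give
$$S_g\le\big(1+68\sqrt2\,\beta\,\theta^{1-\alpha}\eta^{-2}\big)S .$$
This proves the upper bound, as $68\sqrt2<100$. The lower bound follows by applying the upper bound to $g^{-1}$. This map is $(1/L,1/\ell)$-bi-Lipschitz on the closed set $g(\mathcal M)$ and has the same $\theta$.

For optimality, let $L=1$, $\ell=\sqrt{1-\theta}$ and $t=(1-\ell)/(1+\ell)\ge\theta/4$. The map $g(x)=|x|$ is $(\ell,1)$-bi-Lipschitz on $\mathcal M=\{-t,0,1\}$. Let $P$ give the points $1$ and $-t$ masses proportional to $t^\alpha$ and $1$, respectively. Since $2k(1,-t)\le t^\beta$,
$$(1+t^\alpha)^2S=2t^\beta+2t^\alpha k(1,-t)\le3t^\beta .$$
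Moreover,
$$(1+t^\alpha)^2(S_g-S)=t^\alpha\int_{1-t}^{1+t}\beta u^{\beta-1}du\ge\beta t^{1+\alpha},$$
because $u^{\beta-1}\ge1$ on at least half of the interval. Hence
$$\frac{S_g}{S}\ge1+\frac\beta3\,t^{1-\alpha}\ge1+\frac\beta{12}\,\theta^{1-\beta/2}.$$
The inverse map, applied to the forecast $g(P)$, gives the same obstruction for the lower bound. □
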